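# How Many Tasks Does a Peer Truth Serum Need? A Tight Criterion for Self-Predicting Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Peer Truth Serum for Crowdsourcing rewards workers who each solve one task and hold private, self-predicting beliefs. Radanovic, Faltings and Jurca (2016) show that honesty is a strict equilibrium of maximal profit once the batch of tasks is large enough. If each of the $k\ge3$ answers has prior probability at least $p\le 1/(2k)$ and the self-predictor is at most $\Delta$, their condition requires $\Omega(1+L/p)$ tasks, where $L=\log\frac1{1-\Delta}$.

We give a mechanism with the same exact guarantee that uses $O(1+(\sqrt\Delta+L)/\sqrt p)$ tasks. No mechanism can use asymptotically fewer reports if it reads a fixed number of them and must make honesty optimal among all strategy profiles. Both bounds are instances of an integral criterion that applies to every monotone relation between prior and self-predictor (taken constant above $1/(2k)$). The criterion also determines which rates are possible when $p$ and $\Delta$ are unknown. The new payments can be exponentially large. For $\Delta\ge0.99$ we show that this is unavoidable, and we find the trade-off between tasks and payment range above a polynomial threshold.

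**Key Words and Phrases:** Crowdsourcing; Mechanism Design; Peer Prediction; Fast Decreasing Polynomials

## 1. INTRODUCTION

A requester who cannot check crowdsourced answers can still pay workers by comparing their answers with each other. Such payments should make honesty a best response. They should also leave workers nothing to gain from agreeing on some other way to report.

[Dasgupta and Ghosh 2013] achieved both goals for binary answers by using several similar tasks. [Radanovic et al. 2016] treated any number of answers with the Robust Peer Truth Serum for Crowdsourcing (RPTSC), in which a worker needs to solve only one task. Their workers have private beliefs, described by a prior $P$ and a *self-predictor* $\Delta_w<1$ that measures how easily two answers are confused. Their main result (Theorem 4.7) is that, with $n$ tasks and suitably scaled payments, honesty is a strict equilibrium of maximal profit if

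$$\Delta_w\le 1-\frac{(n-1)P(x)(1-P(x))^{n-2}}{1-(1-P(x))^{n-1}}\qquad\text{for all answers }x. \tag{1}$$

The right side is at most $1-(1-P(x))^{n-2}$. If some answer has prior probability $p$, condition (1) therefore forces

$$n\ge 2+\frac{1-p}{p}\log\frac1{1-\Delta_w}. \tag{2}$$

Later work has mostly changed the model or relaxed the guarantee. [Shnayder et al. 2016] obtain strong truthfulness for categorical signals, which correspond to $\Delta_w=0$. In general they obtain a weaker guarantee, using a known or learned correlation structure. [Kamble et al. 2018] keep one task per worker, but assume a homogeneous population and prove approximate optimality. [Schoenebeck and Yu 2021] obtain approximate strong truthfulness when workers solve many tasks.

The determinant mechanism of [Kong 2020] is exact. It needs two workers to share $2k$ tasks, and its expected payment vanishes when their joint distribution is singular. [Kong 2026] shows that $2k$ tasks are necessary in that model, extending the binary case of [Aznag et al. 2026]. Exact scores can also be obtained from a random, unbounded number of samples [Aznag et al. 2026; Robertson 2026]. For a fixed batch, one task per worker and private self-predicting beliefs, we know of no improvement on (1) and of no quantitative lower bound.

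### Contributions

We determine which functions can replace the right side of (1). Suppose that a worker whose least likely answer has probability $s$ may have a self-predictor as large as $D(s)$. Here $D$ is nondecreasing, and constant for $s\ge1/(2k)$, where $k\ge3$ is the number of answers. Theorem 4.4 shows that the number of reports needed is, up to absolute constant factors,

$$1+\sup_{s>0}\sqrt{\frac{D(s)}{s}}+\int_0^\infty\log\frac1{1-D(s)}\,\frac{ds}{s^{3/2}}.$$

The upper bound is an explicit mechanism that reads one report per task, as RPTSC does. The lower bound covers every mechanism that reads a fixed number of other workers' reports. It takes optimality over all strategy profiles, and it assumes nothing about how other workers correlate with each other.

With $L=\log\frac1{1-\Delta}$, we obtain three further results.

- For known $p\le1/(2k)$ and $\Delta$, the optimal number of tasks is $\Theta(1+(\sqrt\Delta+L)/\sqrt p)$ (Corollary 4.5).
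- Without knowledge of $p$ and $\Delta$, this rate is impossible. For large $L$ the factor $L$ can be replaced by $L\log^2L$, but not by $L\log L$ (Corollary 4.6).
- For $p\le1/(2k)$ and $\Delta\ge0.99$, normalized payments bounded by $K\ge(p(1-\Delta))^{-300}$ need $\Theta(L/\sqrt p+L^2/(p\log K))$ tasks (Theorem 5.1).

Several ingredients are known. Treating expected payments as polynomials is standard [Kong 2020; Aznag et al. 2026], and [Kong 2026] derives impossibility results from their behavior at unused answers. The form of our criterion comes from the fast decreasing polynomials of [Ivanov and Totik 1990], and building such functions as products goes back to [Ingham 1934]. The trade-off in Theorem 5.1 parallels support size estimation [Wu and Yang 2019]. Our contribution is the reduction, in both directions, between the incentive problem and the decay of a single polynomial. Proofs are in the Appendix.

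## 2. THE DAMPED PEER TRUTH SERUM

With infinitely many tasks, the Peer Truth Serum weights agreement on an answer of frequency $s$ by $1/s$. With finitely many tasks, the expected weight must be a polynomial in $s$. For RPTSC it is $(1-(1-s)^{n-1})/s$. The error term $(1-s)^{n-1}$ becomes small only beyond $s\approx1/n$, whereas other polynomials of the same degree become small beyond $s\approx1/n^2$. A small error alone does not give optimality, since workers could split or merge answers to exploit its oscillations. We therefore constrain its shape.

### 2.1. The mechanism

*Definition 2.1.* A polynomial $E$ is *damping* if $E(0)=1$, $E$ is nonnegative and strictly decreasing on $[0,1]$, and $(1-E(s))/s$ is nonincreasing on $(0,1]$.

> **ALGORITHM 1: The Damped Peer Truth Serum (DPTS)**
>
> Fix a damping polynomial $E$ and a scale $\alpha>0$. Let $n=2\deg E+1$, and define $c_0,\dots,c_{n-2}$ by
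> $$h(s):=\frac{1-E(s)^2}{s}=\sum_{j=0}^{n-2}c_j\binom{n-2}{j}s^j(1-s)^{n-2-j}.$$
> To reward a worker who reports $y$:
>
> 1. Sample a report $z$ of another worker on her task.
> 2. Sample one report from each of $n-1$ other tasks. Call the first $z'$, and let $J$ be the number of the remaining $n-2$ that equal $y$.
> 3. Pay $\alpha\,c_J\,(\mathbb 1_{z=y}-\mathbb 1_{z'=y})$.

### 2.2. Example

The choice $E(s)=(1-s)^j$ gives the expected payoffs of RPTSC with $2j+1$ tasks. For a better choice, let $\Pi_m$ be the Legendre polynomial of degree $m\ge1$, and set

$$E_m(s)=\Pi_m(\xi)^2+\frac{(1-\xi^2)\,\Pi_m'(\xi)^2}{m(m+1)},\qquad \xi=\sqrt{1-s}. \tag{3}$$

This is the function used in Sonin's classical argument for bounding Legendre polynomials [Szegő 1975, §7.3].

Take $p=10^{-4}$ and $\Delta=1/2$. By (2), condition (1) needs more than 6900 tasks. By Theorem 4.2 and Lemma 4.3 below, DPTS with $E=E_{200}^3$ needs 1201.

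## 3. FORMAL SETTING

We use the model of [Radanovic et al. 2016].

### 3.1. Tasks and workers

The answer space is $\mathcal X=\{1,\dots,k\}$ with $k\ge3$. (For $k=2$ the self-predictor is $0$, and two tasks suffice.) Tasks are independent and a priori similar. Each is assigned to at least two risk-neutral workers, drawn at random from a large pool, and each worker solves one task. The other workers on the task of worker $w$ are her *peers*.

Worker $w$ either exerts high effort, at cost $c_w(e_1)$, and obtains an evaluation in $\mathcal X$, or exerts low effort, at cost $c_w(e_0)$, and learns nothing. From her point of view, each other worker independently turns evaluation $z$ into report $y$ with probability $\sigma(y|z)$, where $\sigma$ is the average strategy of the pool. This includes low effort and asymmetric behavior. Her own strategy may differ from $\sigma$.

### 3.2. Workers' beliefs

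Worker $w$ has a fully mixed prior $P$ on another worker's evaluation. After evaluating her task as $x$, she has a fully mixed posterior $P(\cdot|x)$ on a peer's evaluation. Put

$$r_z(x)=\frac{P(z|x)}{P(z)}-1.$$

Her belief is *self-predicting* if $r_z(x)<r_x(x)$ for all $z\ne x$, which implies $r_x(x)>0$. Her *self-predictor* $\Delta_w\in[0,1)$ is the least nonnegative number such that $r_z(x)\le\Delta_w r_x(x)$ for all $z\ne x$. We write $p_w=\min_xP(x)$.

The joint law of all evaluations is otherwise unrestricted, and guarantees must hold for every such law. Against $\sigma$, her prior and posterior on reports are $Q=\sigma P$ and $Q(\cdot|x)=\sigma P(\cdot|x)$.

### 3.3. Mechanisms and tolerance profiles

An *$n$-report mechanism* pays $\tau(y;z_1,\dots,z_n)$. Here $y$ is the worker's report, and $z_1,\dots,z_n$ are the reports of $n$ other workers, any fixed subset of whom are peers. Random payments are replaced by their expectations. RPTSC and DPTS with $n$ tasks are $n$-report mechanisms. If each task has at most $b$ reports, a lower bound of $n$ reports is a lower bound of $n/b$ tasks.

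*Definition 3.1.* A mechanism *serves* a belief if:

- (i) when the others are honest, the unique best report after evaluation $x$ is $x$;
- (ii) no strategy profile gives the worker a higher ex-ante expected payoff than the honest one.

*Definition 3.2.* A *tolerance profile* is a nondecreasing function $D:(0,\infty)\to[0,1)$ that is constant and positive on $[1/(2k),\infty)$. It *covers* a belief if $D(p_w)>0$ and $\Delta_w\le D(p_w)$. We let $n^*(D)$ be the least $n$ for which some $n$-report mechanism serves all covered beliefs, or $\infty$ if there is none.

Since $p_w\le1/k$, constancy of $D$ only affects priors whose smallest entry is within a factor of two of uniform.

## 4. ANALYZING THE DAMPED PEER TRUTH SERUM

### 4.1. Incentive compatibility and optimality

**LEMMA 4.1.** *In DPTS, a worker with evaluation $x$ who reports $y$ expects $\alpha\,h(Q(y))\,(Q(y|x)-Q(y))$. A worker who exerts low effort expects $0$.*

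The next theorem replaces condition (1). Its comparison holds for each evaluation separately, which is more than Definition 3.1 asks.

**THEOREM 4.2.** *Let $E$ be damping, and suppose that*

$$\Delta_w\le\frac{1-E(P(x))}{1+E(P(x))}\qquad\text{for all }x. \tag{4}$$

*Then, for every $\sigma$, $x$ and $y$, the expected DPTS payoff for reporting $y$ after evaluation $x$ is at most $\alpha(1-E(P(x))^2)\,r_x(x)$. Equality holds exactly when $\sigma(y|z)=\mathbb 1_{z=x}$ for all $z$. In particular, DPTS serves the belief.*

*If (4) holds for all workers, and $\alpha$ makes each worker's ex-ante honest payoff exceed $c_w(e_1)-c_w(e_0)$, then honesty is a strict equilibrium and gives every worker maximal profit.*

It remains to find damping polynomials that decay quickly.

**LEMMA 4.3.** *Products of damping polynomials are damping. The function $E_m$ in (3) is a damping polynomial of degree at most $m$, and*

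$$E_m(s)\le1-\min\{m^2s/12,\ 1/3\}\qquad(0\le s\le1).$$

### 4.2. The number of tasks

For a tolerance profile $D$, define

$$L(s)=\log\frac1{1-D(s)},\qquad A(D)=\sup_{s>0}\sqrt{\frac{D(s)}s},\qquad I(D)=\int_0^\infty\frac{L(s)}{s^{3/2}}\,ds.$$

**THEOREM 4.4.** *For every $k\ge3$ and every tolerance profile $D$,*

$$\max\Big\{1,\ \frac{A(D)}5,\ \frac{I(D)}{100}\Big\}\ \le\ n^*(D)\ \le\ 3+12A(D)+15I(D).$$

*When the upper bound is finite, it is achieved by DPTS with a polynomial that satisfies (4) for every covered belief.*

The lower bound comes from three beliefs in which answer 1 is rare. In each, two answers are easily confused and a third is opposed to both. Optimality forces the three payoff margins to be nearly equal. When the probability of answer 1 reaches zero, however, two of the margins add up to the third. A polynomial of low degree cannot pass quickly from one relation to the other.

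The obstacle is optimality, since property (i) alone needs only $k$ tasks. Sample one peer report $z$ and one report from each of $k-1$ other tasks. If these $k$ reports are distinct, pay $\mathbb 1_{z=y}-1/k$, and otherwise pay $0$. Against honest workers the expected payoff is

$$(k-1)!\,\prod_{z}P(z)\cdot\Big(r_y(x)-\frac1k\sum_z r_z(x)\Big),$$

which is uniquely maximized at $y=x$ for every self-predicting belief. (Paying only when a sample contains every answer is a device similar to one in [Radanovic and Faltings 2015].)

### 4.3. Known and unknown bounds on beliefs

The profile $D(s)=\Delta\,\mathbb 1_{s\ge p}$ has $A=\sqrt{\Delta/p}$ and $I=2p^{-1/2}\log\frac1{1-\Delta}$. This gives the following.

**COROLLARY 4.5.** *Let $0<p\le1/(2k)$ and $0<\Delta<1$. The number of reports needed to serve all beliefs with $p_w\ge p$ and $\Delta_w\le\Delta$ is*

$$\Theta\Big(1+\frac{\sqrt\Delta+\log\frac1{1-\Delta}}{\sqrt p}\Big),$$

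*with absolute constants.*

This mechanism is tuned to $p$ and $\Delta$, while RPTSC needs neither. The next result determines what can be done without tuning. Write $L_w=\log\frac1{1-\Delta_w}$.

**COROLLARY 4.6.** *Fix $k\ge3$, and let $\psi$ be an increasing bijection of $[0,\infty)$. The following are equivalent.*

- *(a) There are a constant $C$ and, for each $n$, a single $n$-report mechanism that serves every self-predicting belief with $n\ge C(1+\psi(L_w)/\sqrt{p_w})$.*
- *(b) $\inf_{0<\ell\le1}\psi(\ell)/\sqrt\ell>0$ and $\int_1^\infty d\ell/\psi(\ell)<\infty$.*

Thus $\psi(\ell)=\sqrt\ell+\ell\log^2(2+\ell)$ is achievable, and $\psi(\ell)=\sqrt\ell+\ell\log(2+\ell)$ is not.

## 5. THE SIZE OF THE PAYMENTS

The coefficients $c_j$ can be negative and exponentially large in $n$. To measure this cost we must fix a scale. Call a mechanism *$K$-bounded* on a class of beliefs if:

- its payments lie in $[-K,K]$;
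- low effort always has expected payoff $0$;
- in the honest profile, a worker in the class with evaluation $x$ expects at least $r_x(x)/2$.

The last quantity is half of what the Peer Truth Serum pays with $\alpha=1$ and infinitely many tasks.

**THEOREM 5.1.** *Let $k\ge3$, $0<p\le1/(2k)$, $0.99\le\Delta<1$, $L=\log\frac1{1-\Delta}$ and $K\ge(p(1-\Delta))^{-300}$. The least $n$ for which a $K$-bounded $n$-report mechanism serves all beliefs with $p_w\ge p$ and $\Delta_w\le\Delta$ is*

$$\Theta\Big(\frac L{\sqrt p}+\frac{L^2}{p\log K}\Big),$$

*with absolute constants. The upper bound is achieved by DPTS.*

Fix $\Delta\ge0.99$ and let $p\to0$. Payments polynomial in $1/p$ already save a factor of order $\log(1/p)$ over (2). Reaching $O(1/\sqrt p)$ tasks requires $\log K=\Omega(1/\sqrt p)$.

## 6. CONCLUSIONS

In the single-task model with self-predicting beliefs, the number of reports needed to make honesty optimal is governed by one supremum and one integral. For fixed $\Delta$ and a rarest answer of probability $p$, the order $1/p$ required by condition (1) can be reduced to $1/\sqrt p$, and no further.

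Our lower bounds compare honesty with all strategy profiles. We do not know whether they persist if honesty only has to beat other equilibria. They also leave open how much can be gained from assumptions on the correlation among peers.

## APPENDIX

## A. CLASSICAL FACTS

Let $G$ be a real polynomial of degree at most $N$ with $|G|\le1$ on $[a,b]$. We use the following facts [Rivlin 1990].

- **(F1)** Markov's inequality: $|G'|\le2N^2/(b-a)$ on $[a,b]$.
- **(F2)** Chebyshev's growth bound: if $a>0$, then $|G(0)|\le\big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\big)^N$.
- **(F3)** If $[a,b]=[0,1]$, the absolute values of the coefficients of $G$ sum to at most $6^N$. Indeed, V. Markov's inequality bounds each by the absolute value of the corresponding coefficient of the shifted Chebyshev polynomial $T_N(2s-1)$, and these sum to $T_N(3)$.

With $M=m(m+1)$, Legendre polynomials satisfy the following [Szegő 1975].

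- **(F4)** $(1-\xi^2)\Pi_m''-2\xi\Pi_m'+M\Pi_m=0$, with $\Pi_m(1)=1$ and $\Pi_m'(1)=M/2$. On $[-1,1]$ we have $|\Pi_m''|\le\Pi_m''(1)\le M^2/8$.
- **(F5)** The addition theorem at coinciding points:
$$1=\Pi_m(\xi)^2+2\sum_{j=1}^m\frac{(m-j)!}{(m+j)!}(1-\xi^2)^j\,\Pi_m^{(j)}(\xi)^2.$$

## B. PROOFS

### Proof of Lemma 4.1

The count $J$ is binomial with parameters $n-2$ and $Q(y)$, so $\mathbb E[c_J]=h(Q(y))$. It is independent of $z$, $z'$ and the worker's evaluation. The two indicators have means $Q(y|x)$ and $Q(y)$. Under low effort both have mean $Q(y)$. □

### Proof of Theorem 4.2

Let $g=1-E^2$, which is strictly increasing on $[0,1]$, and let $\varphi(u)=u/g(u)=1/h(u)$ for $0<u\le1$. The last condition of Definition 2.1 says that $-uE'\le1-E$. Hence

$$g-ug'=1-E^2+2uEE'\ge1-E^2-2E(1-E)=(1-E)^2,$$

and so

$$\varphi'(u)=\frac{g-ug'}{g^2}\ge\frac1{(1+E(u))^2}. \tag{5}$$

Write $s=P(x)$, $r=r_x(x)$, $t=Q(y)$, $\lambda=\sigma(y|x)$ and $\Delta=\Delta_w$. By the definition of the self-predictor,

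$$Q(y|x)-Q(y)=\sum_z\sigma(y|z)P(z)r_z(x)\le r\big(\Delta t+(1-\Delta)\lambda s\big). \tag{6}$$

Note that $\lambda s\le\min\{s,t\}$. If $t=0$, the payoff is $0<\alpha rg(s)$.

Suppose $0<t\le s$. By Lemma 4.1 and (6), the payoff is at most $\alpha rg(t)\le\alpha rg(s)$. Equality requires $\lambda s=t=s$, which means $\sigma(y|z)=\mathbb 1_{z=x}$. Conversely, this condition gives equality.

Suppose $t>s$. Since $E$ is strictly decreasing, (5) and (4) give

$$g(s)\big(\varphi(t)-\varphi(s)\big)>\frac{g(s)\,(t-s)}{(1+E(s))^2}=\frac{1-E(s)}{1+E(s)}\,(t-s)\ge\Delta(t-s).$$

As $g(s)\varphi(s)=s$, this says that $s+\Delta(t-s)<g(s)\varphi(t)$. By (6), the payoff is at most $\alpha r\,(s+\Delta(t-s))/\varphi(t)<\alpha rg(s)$.

Taking $\sigma$ to be the identity gives property (i). Averaging over $x$ gives (ii), since low effort pays $0$. Finally, low effort yields profit $-c_w(e_0)$ in every profile, which is below the honest profit by the choice of $\alpha$. Every high-effort strategy has the same cost as honesty, so the last claim follows. □

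### Proof of Lemma 4.3

If $E$ and $F$ are damping, then

$$\frac{1-EF}{s}=\frac{1-E}s+E\cdot\frac{1-F}s$$

is nonincreasing. The other conditions for $EF$ are immediate.

The right side of (3) is an even polynomial in $\xi$ of degree at most $2m$. It is therefore a polynomial in $s$ of degree at most $m$. It is nonnegative on $[0,1]$, and $E_m(0)=1$. By (F4), its derivative in $\xi$ is $2\xi\Pi_m'^2/M$, so

$$E_m'(s)=-\Pi_m'(\xi)^2/M.$$

Thus $E_m$ is strictly decreasing. Put $Z=-sE_m'(s)=(1-\xi^2)\Pi_m'^2/M$, so that $E_m=\Pi_m^2+Z$. Keeping only the term $j=1$ in (F5) gives $\Pi_m^2+2Z\le1$. This is $-sE_m'\le1-E_m$, so $E_m$ is damping.

Since $1-\xi\le s$, (F4) gives $\Pi_m'(\xi)\ge\frac M2(1-Ms/4)$. For $s\le\min\{1,4/M\}$, integration yields

$$1-E_m(s)\ge\tfrac13\big(1-(1-Ms/4)^3\big)\ge Ms/12.$$

For larger $s\le1$, monotonicity gives $1-E_m(s)\ge1/3$. □

### Proof of Theorem 4.4: the upper bound

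Let $\bar L=L(1)$ be the maximum of $L$. For $0<\ell<\bar L$, let $s_\ell=\inf\{s:L(s)>\ell\}$. Then $s_\ell\le1/(2k)\le1/6$, and by Tonelli's theorem

$$I=2\int_0^{\bar L}s_\ell^{-1/2}\,d\ell. \tag{7}$$

Assume that $A$ and $I$ are finite. Let $m_0=\lceil6A\rceil$. For each integer $j\ge1$ with $j/6<\bar L$, let $m_j=\lceil2s_{j/6}^{-1/2}\rceil\le2.5\,s_{j/6}^{-1/2}$. Set $E=\prod_{j\ge0}E_{m_j}$, which is damping by Lemma 4.3.

Since $s_\ell^{-1/2}$ is nonincreasing in $\ell$, (7) gives $\sum_{j\ge1}s_{j/6}^{-1/2}\le3I$. Hence $\deg E\le1+6A+7.5I$, and $n\le3+12A+15I$.

Fix $s\in(0,1]$. We have $m_0^2s/12\ge3D(s)$, and $3D(s)\ge2L(s)$ whenever $D(s)\le1/9$. Lemma 4.3 therefore gives

$$E_{m_0}(s)\le\exp(-\min\{2L(s),1/3\}).$$

Each $j\ge1$ with $j/6<L(s)$ has $m_j^2s\ge4$, so it contributes a factor of at most $e^{-1/3}$. There are at least $6L(s)-1$ such indices. Treating the cases $L(s)\le1/6$ and $L(s)>1/6$ separately, we get

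$$E(s)\le e^{-2L(s)}=(1-D(s))^2\le\frac{1-D(s)}{1+D(s)}.$$

Equivalently, $D(s)\le(1-E(s))/(1+E(s))$. A covered belief has $\Delta_w\le D(p_w)\le D(P(x))$ for all $x$. So (4) holds, and Theorem 4.2 applies. □

### Proof of Theorem 4.4: the lower bound

Let an $n$-report mechanism $\tau$ serve all beliefs covered by $D$. Property (i) forces $n\ge1$. Put $\mu=(k+3)/(2k)\in(1/2,1]$. We first extract a polynomial from $\tau$.

**LEMMA B.1.** *There is a real polynomial $f$ of degree at most $n$, with $f(0)=1$, such that for $0<s\le1/4$*

$$|f(s)|\le4(1-D(\mu s)),\qquad|f(s)|\le1+12n^2s,\qquad D(\mu s)\le12n^2s.$$

PROOF. *Part 1: test beliefs.* Fix a fully mixed prior $P$ with $\Delta=D(\min_xP(x))>0$. Call a family $(d^x)_{x\in\mathcal X}$ of vectors in $\mathbb R^k$ *admissible* if each $d^x$ has coordinate sum $0$, $\sum_xd^x=0$, and

$$d^x(x)\ge0,\qquad\frac{d^x(z)}{P(z)}\le\Delta\,\frac{d^x(x)}{P(x)}\quad(z\ne x).$$

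Call it *strict* if also $d^x(x)>0$ for all $x$. Writing $\mathbf e_x$ for the unit vectors, one strict admissible family is

$$d_0^x=\mathbf e_x-\mathbf e_3\quad(x\ne3),\qquad d_0^3=\sum_{x\ne3}(\mathbf e_3-\mathbf e_x).$$

Every admissible family $d$ is a limit of the strict admissible families $d+\varepsilon d_0$.

Given a strict admissible family and a small $\eta>0$, define a belief as follows. The worker's evaluation $x$ is uniform. Given $x$, the evaluations $z_1,\dots,z_\nu$ of her peers have law

$$\prod_iP(z_i)\cdot\Big(1+\eta\sum_i\frac{d^x(z_i)}{P(z_i)}\Big).$$

All evaluations on other tasks are independent with law $P$. This belief has prior $P$ and posterior $P+\eta d^x$, so it is covered.

Let $B_y(Q)$ be the expected payment for report $y$ when the $n$ other reports are independent with law $Q$. Let $S_y(Q)\in\mathbb R^k$ have as its $z$-th coordinate the sum, over the peers $i$ read by $\tau$, of the same expectation with the $i$-th report fixed at $z$. Then $B_y$ is a polynomial in $Q$, and $S_y$ is a polynomial of degree at most $n-1$. Against $\sigma$, the expected payoff for reporting $y$ after evaluation $x$ is exactly

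$$B_y(\sigma P)+\eta\,\langle S_y(\sigma P),\sigma d^x\rangle. \tag{8}$$

Suppose all entries of $P$ exceed $1/(2k)$. Compare honesty with the profile in which the worker always reports $y$ and the others report draws from $Q$. Letting $\eta\to0$ in (ii) gives $\frac1k\sum_xB_x(P)\ge B_y(Q)$ for all $y$ and $Q$. Thus every $B_x$ equals $\max_{y,Q}B_y(Q)$ on a nonempty open subset of the simplex. Being polynomials, all the $B_x$ equal this one constant on the whole simplex.

By (ii), (8) and continuity, every admissible family therefore satisfies

$$\sum_x\langle S_{\rho(x)}(\sigma P),\sigma d^x\rangle\le\sum_x\langle S_x(P),d^x\rangle \tag{9}$$

for all $\sigma$ and all maps $\rho:\mathcal X\to\mathcal X$.

*Part 2: three answers.* For a distribution $q$ on $\{1,2,3\}$, let $\bar q=(\mu q,\frac1{2k},\dots,\frac1{2k})$. Since $D$ is constant above $1/(2k)$, we have $D(\min\bar q)=D(\mu\min q)$ for fully mixed $q$. For $y,y'\in\{1,2,3\}$, let $H_{yy'}(q)\in\mathbb R^3$ consist of the first three coordinates of $S_y(\bar q)-S_{y'}(\bar q)$. Define

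$$W=\max\langle H_{yy'}(q),d\rangle,$$

where the maximum is over $y,y'$, distributions $q$, and vectors $d\in\mathbb R^3$ with coordinate sum $0$ and $|d(z)|\le q(z)$ for all $z$. Let $(y,y',q^*,d^*)$ attain it. Then $q^*+d^*$ and $q^*-d^*$ are distributions.

Apply (i) to the family $d_0$ at $\bar q$ with $q$ uniform. It gives $\langle H_{13}(q),\mathbf e_1-\mathbf e_3\rangle>0$, so $W>0$.

For $0\le s\le1/2$, consider the following three configurations.

| $i$ | $(x,x')$ | $q_i$ | $d_i$ | $\kappa_i$ |
|---|---|---|---|---|
| 1 | $(1,3)$ | $(s,\frac12-s,\frac12)$ | $(s,\frac12-s,-\frac12)$ | $(s,0,-s)$ |
| 2 | $(1,2)$ | $(s,\frac12,\frac12-s)$ | $(s,-\frac12,\frac12-s)$ | $(s,-s,0)$ |
| 3 | $(2,3)$ | $(s,\frac12-s,\frac12)$ | $(s,\frac12-s,-\frac12)$ | $(0,\frac12-s,s-\frac12)$ |

Put $V_i(s)=\langle H_{xx'}(q_i),d_i\rangle$ and $U_i(s)=\langle H_{xx'}(q_i),\kappa_i\rangle$. These are polynomials in $s$ of degree at most $n$. The vectors $\pm d_i$, $\pm\kappa_i$ and $\pm(d_i-\kappa_i)$ are feasible at $q_i$ in the definition of $W$. Hence

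$$|V_i|,\ |U_i|,\ |V_i-U_i|\le W\quad\text{on }[0,1/2]. \tag{10}$$

Let $\gamma=V_1+V_2-V_3$ and $U=U_1+U_2$. At $s=0$ the three priors coincide, and $d_1=-d_2=d_3$. Since $H_{13}-H_{12}=H_{23}$, we get $\gamma(0)=0$. Clearly $U(0)=0$ as well. By (10) and (F1),

$$|\gamma(s)|,\ |U(s)|\le12n^2Ws\quad\text{on }[0,1/2]. \tag{11}$$

Set $f=1-\gamma/W$. Then $f(0)=1$, and (11) gives the second bound of the lemma.

*Part 3: a joint deviation.* Fix $0<s\le1/4$ and let $\Delta=D(\mu s)$. If $\Delta=0$, the third bound is trivial and the first follows from (10). So assume $\Delta>0$.

In configuration $i$, let $d=\Delta d_i+(1-\Delta)\kappa_i$. The ratio $d(z)/q_i(z)$ equals $1$ at $x$, $-\beta$ at $x'$, and $\Delta$ at the remaining answer, where

$$\beta=\Delta+2(1-\Delta)q_i(x)\ge\Delta.$$

Pad $d$ with zeros. The family with $d^x=d$, $d^{x'}=-d$ and all other members $0$ is then admissible at $\bar q_i$.

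Let $\sigma$ send $x'$ to a draw from $q^*-d^*$, send the other two answers in $\{1,2,3\}$ to a draw from $q^*+d^*$, and fix all answers above $3$. Since $q_i(x')=1/2$, we have $\sigma q_i=q^*$ and $\sigma d=\beta d^*$. Inequality (9), with $\rho(x)=y$ and $\rho(x')=y'$, gives

$$\Delta W\le\beta W\le\Delta V_i+(1-\Delta)U_i\qquad(i=1,2,3). \tag{12}$$

The right side of (12) equals $V_i-(1-\Delta)(V_i-U_i)$. With (10), this yields $0\le W-V_i\le2(1-\Delta)W$. Since

$$Wf=(W-V_1)+(W-V_2)-(W-V_3),$$

the first bound of the lemma follows.

Finally, add (12) for $i=1$ and $i=2$, and use $V_1+V_2=\gamma+V_3\le\gamma+W$. We obtain $\Delta W\le\Delta\gamma+(1-\Delta)U$. By (11), $\Delta\le12n^2s$. □

We now finish the proof of the theorem.

*The supremum.* Lemma B.1 gives $D(s)\le24n^2s$ for $s\le\mu/4$. For $s>\mu/4>1/8$ we have $D(s)<8s$. Hence $A\le5n$.

*The integral.* Let $u(v)=1/(4(1+v^2))$ for $v\ge0$, and factor $f(s)=\prod_j(1-s/\omega_j)$ over $\mathbb C$. Choose $b_j$ with $b_j^2=1-1/(4\omega_j)$ and $\operatorname{Re}b_j\ge0$. Then

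$$1-\frac{u(v)}{\omega_j}=\frac{v^2+b_j^2}{v^2+1}.$$

For $\operatorname{Re}b\ge0$ we have the elementary identity

$$\int_0^\infty\log\Big|\frac{v^2+b^2}{v^2+1}\Big|\,dv=\pi(\operatorname{Re}b-1).$$

(For $b>0$, differentiate in $b$; then extend by analyticity and continuity.) Summing over the roots gives

$$\int_0^\infty\log|f(u(v))|\,dv\ge-\pi n. \tag{13}$$

By the first bound of Lemma B.1, $\log|f(u(v))|+L(\mu u(v))\le\log4$ for all $v$.

For $v\ge3n$ we use the other two bounds. They give $\log|f(u(v))|\le3n^2/v^2$ and $D(\mu u(v))\le3n^2/v^2\le1/3$. Since $L\le D/(1-D)$, also $L(\mu u(v))\le4.5n^2/v^2$. Together with (13),

$$\int_0^\infty L(\mu u(v))\,dv\le\pi n+3n\log4+\int_{3n}^\infty\frac{7.5n^2}{v^2}\,dv<10n. \tag{14}$$

Let $a=\mu/4>1/8$. For $0<\ell<\bar L$ we have $s_\ell\le1/(2k)\le2a/3$. The set of $v$ with $L(\mu u(v))>\ell$ therefore has length

$$\sqrt{a/s_\ell-1}\ \ge\ \sqrt{a/(3s_\ell)}\ \ge\ (24s_\ell)^{-1/2}.$$

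By (7), the left side of (14) is at least $I/(2\sqrt{24})\ge I/10$. Thus $I\le100n$. □

### Proof of Corollary 4.6

For $\lambda>0$, let $D_\lambda$ be the profile with $L(s)=\psi^{-1}\big(\lambda\sqrt{\min\{s,1/(2k)\}}\big)$. Its maximum level $\ell_\lambda=\psi^{-1}(\lambda/\sqrt{2k})$ tends to infinity with $\lambda$. From the definition of $A$ and from (7),

$$A(D_\lambda)=\lambda\sup_{0<\ell\le\ell_\lambda}\frac{\sqrt{1-e^{-\ell}}}{\psi(\ell)},\qquad I(D_\lambda)=2\lambda\int_0^{\ell_\lambda}\frac{d\ell}{\psi(\ell)}.$$

So (b) holds exactly when $(A(D_\lambda)+I(D_\lambda))/\lambda$ is bounded.

Assume (a). Every belief covered by $D_\lambda$ has $\psi(L_w)/\sqrt{p_w}\le\lambda$, so $n^*(D_\lambda)\le\lceil C(1+\lambda)\rceil$. The lower bound of Theorem 4.4, with $\lambda\to\infty$, gives (b).

Assume (b). The upper bound gives $n^*(D_\lambda)\le3+C'\lambda$ for some $C'$ and all $\lambda$. For $n\ge4$, use the mechanism for $\lambda=(n-3)/C'$. Since $\min\{p_w,1/(2k)\}\ge p_w/2$, it serves every belief with $\sqrt2\,\psi(L_w)/\sqrt{p_w}\le\lambda$. Thus (a) holds with $C=\max\{4,\sqrt2C'\}$. □

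### Proof of Theorem 5.1

Write $\delta=1-\Delta=e^{-L}\le1/100$.

*Upper bound.* Let

$$b=\Big\lceil\frac1p\Big(\frac{202L}{\log K}\Big)^2\Big\rceil,\qquad m=\Big\lceil\sqrt{\frac8{bp}}\Big\rceil,\qquad F=E_m^{\lceil6L\rceil}.$$

Since $\log K\ge300L$ and $p\le1/6$, we have $bp\le1$. Hence $N:=\deg F\le28L/\sqrt{bp}$.

Put $\theta(s)=1-(1-s)^b$ and $E=F\circ\theta$. The polynomial $E$ is damping, because

$$\frac{1-E(s)}s=\frac{1-F(\theta(s))}{\theta(s)}\cdot\sum_{l<b}(1-s)^l$$

is a product of nonnegative nonincreasing functions.

We have $\theta(p)\ge bp/2$, so $m^2\theta(p)\ge4$, and Lemma 4.3 gives $E(p)\le e^{-2L}$. Thus (4) holds on the whole class. By Lemma 4.1 and Theorem 4.2, DPTS with $\alpha=1$ serves the class, pays $0$ in expectation for low effort, and pays at least $r_x(x)/2$ in expectation for honesty. Its number of tasks is

$$n=2bN+1\le57L\sqrt{b/p}=O\Big(\frac L{\sqrt p}+\frac{L^2}{p\log K}\Big).$$

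To bound the payments, write $1-F(\theta)^2=\sum_{i=1}^{2N}a_i\theta^i$. By (F3), $\sum_i|a_i|\le36^N$. Moreover,

$$h(s)=\sum_{i=1}^{2N}\sum_{l<b}a_i\,\theta(s)^{i-1}(1-s)^l.$$

Each $\theta(s)^{i-1}(1-s)^l$ is the probability of an event determined by $(i-1)b+l\le n-2$ independent Bernoulli$(s)$ trials. Its coefficients in the basis of Algorithm 1 are the conditional probabilities of this event given the number of successes in $n-2$ trials, so they lie in $[0,1]$. Therefore

$$|c_j|\le b\cdot36^N\le\frac1p\exp\Big(\frac{101L}{\sqrt{bp}}\Big)\le\sqrt K\cdot\sqrt K=K.$$

*Lower bound.* The bound $n=\Omega(L/\sqrt p)$ is Corollary 4.5. For the other term, apply the proof of Lemma B.1 with $D(s)=\Delta\,\mathbb 1_{s\ge p}$.

Low effort pays $0$, so $B_y\equiv0$. By (8) and continuity, the normalization gives $\langle S_x(P),d^x\rangle\ge d^x(x)/(2P(x))$ for every admissible family. Take $P=\bar q$ with $q$ uniform, $d^1=-d^3=(\mathbf e_1-\mathbf e_3)/3$, and all other members $0$. Adding the inequalities for $x=1$ and $x=3$ gives $W\ge1/\mu\ge1$.

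For complex $Q$, each coordinate of $S_y(Q)$ has modulus at most $nK\|Q\|_1^{n-1}$. Let $s=(1-\cos\zeta)/8$ with $|\operatorname{Im}\zeta|=t$. Then $|s|+|\frac14-s|=\frac14\cosh t$. So $\|\bar q_i\|_1$ and $\|d_i\|_1$ are at most $\cosh t\le e^{t^2/2}$. It follows that $|V_i(s)|\le2nKe^{nt^2/2}$, and hence $|f(s)|\le7nKe^{nt^2/2}$.

Expand $f((1-\cos\zeta)/8)=\sum_{i=0}^n\phi_i\cos i\zeta$. Cauchy's estimate with $t=i/n$ gives $|\phi_i|\le14nKe^{-i^2/(2n)}$. Let

$$j=\Big\lceil\sqrt{2n\log(14n^2K/\delta)}\Big\rceil.$$

Dropping the terms with $i>j$ gives a polynomial $\tilde f$ in $s$, of degree at most $j$, that is within $\delta$ of $f$ on $[0,1/4]$. So $\tilde f(0)\ge1-\delta$. By Lemma B.1, $|\tilde f|\le5\delta$ on $[a,1/4]$, where now $a=p/\mu\le\min\{2p,1/6\}$. By (F2),

$$\frac{1-\delta}{5\delta}\le\Big(\frac{1+2\sqrt a}{1-2\sqrt a}\Big)^j\le e^{6j\sqrt a}\le e^{9j\sqrt p}.$$

Since $\delta\le1/100$, the left side is at least $e^{L/2}$. Thus $j\ge L/(18\sqrt p)$. As $j^2\le8n\log(14n^2K/\delta)$, we conclude that

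$$n\log(14n^2K/\delta)\ge\frac{L^2}{2592\,p}.$$

If $n\le K$, the logarithm is at most $5\log K$, and $n=\Omega(L^2/(p\log K))$ follows. If $n>K$, then $n>(p\delta)^{-300}\ge L^2/p$, which is stronger. □
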